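# Counting the Switches in Fixed-Confidence Pure Exploration: Exact Thresholds for Bandits with Switching Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Changing arms can cost far more than playing the same arm again. Mwai, Malekipirbazari and Johansson showed that batched tracking identifies the best arm in asymptotically optimal time under a limit on the switches in each batch. Their bound on the total number of switches grows like $\log(1/\delta)$. We determine exactly how many switches are needed. For $K$ Gaussian arms, as $\delta\to0$, the trade-off between expected switches and expected stopping time is a staircase. Correctness takes $K-1$ switches, and a stopping time of order $\log(1/\delta)$ takes $\frac32(K-1)+\frac1K$. The optimal leading constant, or any fixed multiple of it, takes $2K-2$. Optimality up to an additive constant takes $3K-3$. We prove that each number is necessary and attain it with batches of any fixed size under any in-batch limit. For exponential families, we also give a bound on the number of batches that is explicit in the switching limit and asymptotically tight within a factor of three.

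## 1 Introduction

An agent that searches for the best of several actions usually alternates between them. This is undesirable when each change means a new treatment for a patient or a new setup for a machine. We ask how few changes are compatible with a fast search.

In fixed-confidence pure exploration, the agent must name the best of $K$ arms with error probability at most $\delta$. Write $L=\log(1/\delta)$. Garivier and Kaufmann [2] showed that the optimal expected number of plays is $(1+o(1))T^*(\mu)L$. Mwai, Malekipirbazari and Johansson [7] require batches of $B$ plays with at most $s$ switches each. Their main result, Theorem 2, bounds the number of batches $\beta$ by
$$\limsup_{\delta\to0}\mathbb E[\beta]/L\le \alpha T^*(\mu)/B,$$
where $\alpha\in[1,e/2]$ comes from the stopping threshold. Their bound on the total number of switches is $(s+1)\mathbb E[\beta]-1$, which has order $L$. They ask for a tighter result in which switching appears explicitly.

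The strongest earlier guarantee we know follows from Jin et al. [4], who reach the optimal leading constant with $3+o(1)$ batches of variable size. Sorting each batch by arm gives $3K-3+o(1)$ switches. Agrawal et al. [1] retain first-order optimality with batches of size $o(L)$. Tuynman and Degenne [11] bound the number of batches at finite confidence. None of these works determines the necessary number of switches.

Switching has also been studied in neighbouring problems. Hong and Nelson [3] give a selection procedure with few switches under a known indifference zone. Vaidhiyan and Sundaresan [12] make the switching rate small in active testing. Simchi-Levi and Xu [10] find phase transitions in regret minimization with a switching budget.

**Main contributions.** **1)** We prove lower bounds on the number of switches for four levels of efficiency (Section 3). **2)** We match each of them exactly in the batched model of [7] (Section 4), which gives Table 1. **3)** We bound the number of batches explicitly in $B$ and $s$ for every one-parameter exponential family, using $2K-2+o(1)$ switches (Section 4.2).

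*Table 1. Here $\ell=L+\frac12\log L$, $H_K=\sum_{k\le K}1/k$, and $g\to\infty$ as slowly as desired.*

| Expected number of plays, at every instance | Switches necessary and sufficient as $\delta\to0$ |
|---|---|
| $gL$ | $K-1$ |
| $O(L)$, with an instance-dependent constant | $\frac32(K-1)+\frac1K$, or $K+H_K-\frac32$ over distinct means |
| from any fixed multiple of $T^*L$ down to $T^*\ell+g$ | $2K-2$ |
| $T^*\ell+O(1)$ | $3K-3$ |

The term $\frac12\log L$ is the classical price of an unknown alternative in sequential testing; see Pollak [8]. It serves here as a benchmark, which we derive in the form we need. Our contribution is the right-hand column.

## 2 Problem Formulation

There are $K\ge2$ arms. Except in Theorem 3, arm $a$ gives independent $\mathcal N(\mu_a,1)$ rewards. Let $\Theta_i\subset\mathbb R^K$ be the set of instances whose unique best arm is $i$, and let $\Theta=\bigcup_i\Theta_i$. On $\Theta_i$, put $\Delta_j=\mu_i-\mu_j$ for $j\ne i$, and $\Delta_i=\min_{j\neq i}\Delta_j$.

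A *strategy* is a family of possibly randomized algorithms indexed by $\delta$. On every $\mu\in\Theta$, the algorithm must stop almost surely and recommend a wrong arm with probability at most $\delta$. We write $\tau$ for the number of plays and $\hat a$ for the recommendation. The number of switches is $S=\sum_{t=2}^\tau\mathbb 1[a_t\ne a_{t-1}]$. Arm $a$ has $N_a$ plays and empirical mean $\hat\mu_a$.

In the batched model of [7], each batch has $B$ plays and at most $s$ switches. Its rewards are seen only when it ends, and $\tau=B\beta$.

All limits are taken as $\delta\to0$ with $K$ and $\mu$ fixed. Constants may depend on $K$ and $\mu$. In our upper bounds, no constant or $o(1)$ term depends on $B$ or $s$. We measure switching by
$$\mathrm{sw}=\sup_{\mu\in\Theta}\limsup_{\delta\to0}\mathbb E_\mu[S],$$
and write $\mathrm{sw}_{\ne}$ when the supremum is restricted to instances with pairwise distinct means.

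## 3 Lower Bounding the Number of Switches in Pure Exploration

By [2, Theorem 1 and Lemma 3], every strategy has $\mathbb E_\mu[\tau]\ge T^*(\mu)\,\mathrm{kl}(\delta,1-\delta)$, where for $\mu\in\Theta_i$,
$$T^*(\mu)=\min\Big\{\sum_a n_a:\ n>0,\ \ \frac1{n_i}+\frac1{n_j}\le\frac{\Delta_j^2}2\ \text{ for all } j\ne i\Big\}.\tag{1}$$
Let $n(\mu)$ be the minimizer. We call a strategy

- *rate-optimal* if $\limsup\mathbb E_\mu[\tau]/L<\infty$ for every $\mu\in\Theta$;
- *factor-optimal* if there is a $\rho<\infty$ such that $\limsup\mathbb E_\mu[\tau]/L\le\rho T^*(\mu)$ for every $\mu\in\Theta$.

**Theorem 1.** *The following hold for every strategy, batched or not.*

*(a) For every $\mu\in\Theta$, $\liminf\mathbb E_\mu[S]\ge K-1$. For Lebesgue-almost every $\mu$, $\limsup\,(\mathbb E_\mu[\tau]-T^*(\mu)\ell)>-\infty$.*

*(b) If the strategy is rate-optimal, then $\mathrm{sw}\ge\frac32(K-1)+\frac1K$ and $\mathrm{sw}_{\ne}\ge K+H_K-\frac32$.*

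*(c) If it is factor-optimal, then $\liminf\mathbb E_\mu[S]\ge2K-2$ for every $\mu\in\Theta$.*

*(d) If it is factor-optimal, then $\limsup\mathbb E_\mu[S]\ge3K-3$ for almost every $\mu$ at which $\mathbb E_\mu[\tau]\le T^*(\mu)\ell+O(1)$.*

Appendix B contains the proof. Part (b) holds because an arm that leads when first seen may later meet an arbitrarily close rival, and must then be revisited.

For (c) and (d), we cut the run into intervals that each contain all arms, as in the cover-time arguments of [10]. No arm can receive order $L$ plays before all arms have been seen. A bounded excess over $T^*\ell$ also forces every $N_a$ to lie within order $\sqrt L$ of $Ln_a(\mu)$. This precision is unavailable until every other arm has order $L$ plays, so a third pass is needed.

## 4 Sweep Algorithms

A *visit* is a maximal run of plays of one arm, and a *sweep* visits each arm at most once. A sweep that starts on the current arm costs at most $K-1$ switches. We describe here the algorithms for the last two rows of Table 1. The other two are in Appendix C.4.

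### 4.1 Reaching the Optimal Allocation in Sweeps

We let plays have real duration, so that playing arm $a$ reveals a Brownian motion with drift $\mu_a$. Lemma 4 turns such an algorithm into one that uses ordinary rewards in single-arm batches.

**Stopping rule.** For $\theta\in\Theta_i$ and $j\ne i$, let
$$m_j(\theta)=\frac{n_i(\theta)\theta_i+n_j(\theta)\theta_j}{n_i(\theta)+n_j(\theta)}.$$
Let $\Psi_j(\theta)\in\mathbb R^{K-1}$ be the vector $\theta_{-i}=(\theta_a)_{a\ne i}$ with coordinate $j$ replaced by $m_j(\theta)$. Let $J_j$ be the absolute Jacobian determinant of $\Phi_j(\theta)=(\theta_i-\theta_j,\Psi_j(\theta))$. For $\lambda\in\mathbb R^K$, define
$$\pi_\lambda(\theta)=J_j(\theta)\,e^{-(\theta_i-\theta_j)}\Big(\frac{\sqrt L}2\Big)^{K-1}e^{-\sqrt L\,\|\Psi_j(\theta)-\lambda_{-i}\|_1},$$
$$M_{ij}(\lambda)=\int_{\Theta_i}\exp\Big(\frac12\sum_aN_a\big[(\hat\mu_a-\lambda_a)^2-(\hat\mu_a-\theta_a)^2\big]\Big)\pi_\lambda(\theta)\,d\theta .$$
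We say that $i$ *beats* $j$ when $M_{ij}(\lambda)\ge2K/\delta$ for all $\lambda$ with $\lambda_j\ge\lambda_i$. This is the method of mixtures [9, 5], with a prior concentrated near the instances for which $\lambda$ is a hardest alternative.

**Algorithm 1 (two or three sweeps).** *Input: $\delta$ and a pilot parameter $f$.*

1. For $a=1,\dots,K$, play $a$ until $N_a=L/f$.
2. *(Three sweeps only.)* Freeze $\tilde\mu=\hat\mu$. For $a=K,\dots,1$, play $a$ until $N_a\ge Ln_a(\tilde\mu)/2$.
3. Freeze $\tilde\mu=\hat\mu$. Let $i$ be its best arm and $p$ the arm played last. Play $p$ until $N_p\ge Ln_p(\tilde\mu)$.
4. If $p\ne i$, play $i$ until $i$ beats $p$.
5. For each $j\notin\{i,p\}$ in turn, play $j$ until $i$ beats $j$. Return $i$.

If the total time reaches $L^2$, or a frozen $\tilde\mu$ lies outside $\Theta$, abort and run the fallback of Appendix C.1.

Planning from a short pilot goes back to Kiefer and Sacks [6] and is used in [4]. Sampling the leader and then its challengers one at a time follows Hong and Nelson [3].

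### 4.2 Upper Bounds on the Stopping Batch and the Switches

**Theorem 2.** *Let $g(\delta)\to\infty$, $B\ge1$ and $s\ge0$. For each line below, there is a strategy in the batched model that satisfies it for every $\mu\in\Theta$ and all sufficiently small $\delta$.*

*(a) $\mathbb E_\mu[\beta]\le gL/B+K$ and $\mathbb E_\mu[S]\le K-1+o(1)$.*

*(b) $\mathbb E_\mu[\beta]\le O(L)/B+K$ and $\mathbb E_\mu[S]\le\frac32(K-1)+\frac1K+o(1)$. If the means are distinct, $\mathbb E_\mu[S]\le K+H_K-\frac32+o(1)$.*

*(c) $\mathbb E_\mu[\beta]\le(T^*(\mu)\ell+g)/B+K$ and $\mathbb E_\mu[S]\le2K-2+o(1)$.*

*(d) $\mathbb E_\mu[\beta]\le(T^*(\mu)\ell+O(1))/B+K$ and $\mathbb E_\mu[S]\le3K-3+o(1)$.*

Part (c) uses two sweeps with $f=\min\{g^{1/3},\log L\}$. Part (d) uses three sweeps with $f=\log L$. The proof is in Appendix C.

**Tightness of the bounds.** For fixed $B$, Theorem 1 shows that none of the switch counts can be lowered, even by a fraction. By Theorem 1(a), further switches cannot make the saving over (d) tend to infinity, except on a null set of instances.

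**Comparison to earlier guarantees.** The switch bound of order $L$ in [7] and the count $3K-3$ implied by [4] both fall to the optimal $2K-2$. With $3K-3$ switches, the $o(L)$ remainder in the stopping time becomes $\frac12T^*\log L+O(1)$.

**Extension to exponential families and large batches.** The limit $s$ matters once $B$ is allowed to grow with $L$. In the next result, $T^*$ is the characteristic time of [2] for the given family.

**Theorem 3.** *Let the arms belong to a one-parameter exponential family with an open interval of means. For all $B$ and $s$, possibly depending on $\delta$, there is a batched strategy such that, for every $\mu\in\Theta$, $\mathbb E_\mu[S]\le2K-2+o(1)$ and*
$$\mathbb E_\mu[\beta]\le(1+o(1))\Big(\frac{T^*(\mu)L}B+2\Big\lceil\frac K{s+1}\Big\rceil\Big).$$
*Every batched strategy has $\mathbb E_\mu[\beta]\ge(1-o(1))\max\{T^*(\mu)L/B,\ \lceil K/(s+1)\rceil\}$.*

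The proof is in Appendix D. The result agrees with the simulations in [7], where performance degrades only for large $B$ and small $s$.

## 5 Discussion

At high confidence, the benefit of switching comes at a few exact thresholds, the last of which is $3K-3$. Our results are asymptotic in $\delta$ for a fixed instance, and we report no experiments. Theorem 1 is proved for Gaussian arms, and parts (c) and (d) use that the means range over $\mathbb R^K$. We have not optimized the computation of the mixture test. Exact thresholds for other reward families and for unequal switching costs remain open.

# Appendix

## A Notation and the optimal allocation

Each arm has an infinite list of rewards, which the algorithm reads in order. Its random seed is independent of these lists. Positive constants $c,C$ may change from line to line.

Put $W_a=N_a(\hat\mu_a-\mu_a)$. At a stopping time of finite mean, Wald's identities give $\mathbb E_\mu W_a=0$ and $\mathbb E_\mu W_a^2=\mathbb E_\mu N_a$.

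Every strategy satisfies
$$\mathbb P_\lambda(\tau<\infty,\ \hat a=i)\le\delta\qquad\text{whenever }\lambda_i\le\max_{j\ne i}\lambda_j.\tag{2}$$
Indeed, such a $\lambda$ is a limit of instances in $\Theta\setminus\Theta_i$, and $\mathbb P_\lambda(\tau\le t,\hat a=i)$ is continuous in $\lambda$ for each $t$.

For $\mu\in\Theta_i$ and $j\ne i$, let $\lambda^{j,x}$ be $\mu$ with coordinates $i$ and $j$ both replaced by $x$. The log-likelihood ratio of $\mu$ against $\lambda^{j,x}$ is
$$\Lambda_j(x)=\sum_{a\in\{i,j\}}\Big[\tfrac12N_a(\mu_a-x)^2+(\mu_a-x)W_a\Big].$$
We abbreviate $n_a=n_a(\mu)$, $m_j=m_j(\mu)$ and $r_j=n_j/n_i$.

**Lemma 1.** *The following hold on $\Theta_i$.*

*(i) The map $n$ is smooth, and $\partial n_a/\partial\mu_b\ne0$ for all $a\ne b$.*

*(ii) Each $\Phi_j$ is smooth and injective, with $J_j>0$.*

*(iii) There are continuous functions $\gamma_j>0$ and $\zeta_a$ of $\mu$ such that $\sum_{j\ne i}\gamma_j=T^*$ and, at all times,*
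$$\sum_{j\ne i}\gamma_j\Lambda_j(m_j)=\sum_aN_a+\sum_a\zeta_aW_a.\tag{3}$$

*Proof.* Put $y_j=\Delta_j^2/2$ and $u=1/n_i$. All constraints in (1) are tight at the minimum, so $n_j=1/(y_j-u)$. The objective $1/u+\sum_j1/(y_j-u)$ has positive second derivative on $(0,\min_jy_j)$. It is minimal where
$$\sum_{j\ne i}r_j^2=1,\qquad r_j=\frac u{y_j-u}.$$
Smoothness follows from the implicit function theorem. Since $d\log r_j=(1+r_j)(d\log u-d\log y_j)$, we obtain
$$du=\sum_{k\ne i}\omega_k\frac{2u}{\Delta_k}\,d\Delta_k,$$
where the weights $\omega_k\propto r_k^2(1+r_k)$ are positive and sum to one. Also, $r_j\le1$ gives $4u\le\Delta_j^2$, and hence $4u\le\Delta_j\Delta_k$ for all $j,k\ne i$.

(i) For $b\ne i$ we have $\partial u/\partial\mu_b<0$, which settles every $a\ne b$. For $b=i$,
$$\frac{\partial(y_j-u)}{\partial\mu_i}=\Delta_j-\sum_{k\ne i}\omega_k\frac{2u}{\Delta_k}\ge\frac{\Delta_j}2>0.$$

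(ii) Tightness of the constraints gives $\mu_i-m_j=2u/\Delta_j$ and $m_j-\mu_j=2/(n_j\Delta_j)$. Fixing all coordinates of $\Phi_j$ other than $m_j$ confines $\mu$ to a line with direction $e_i+e_j$. This line meets $\Theta_i$ in an interval. Along it, the derivative of $m_j$ is
$$1-\sum_{k\ne i,j}\omega_k\frac{4u}{\Delta_j\Delta_k}\ge\omega_j>0.$$
Thus $\Phi_j$ is injective, and this derivative equals $J_j$.

(iii) Take $\gamma_j=2/(m_j-\mu_j)^2=n_j^2(1/n_i+1/n_j)$. On the left of (3), the coefficient of $N_j$ is one, and that of $N_i$ is $\sum_jr_j^2=1$. Finally, $\sum_j\gamma_j=n_i\sum_jr_j^2+\sum_jn_j=T^*$. ∎

## B Proof of Theorem 1

### B.1 Every arm needs many plays

**Lemma 2.** *For every $\mu\in\Theta$ and every arm $a$, at stopping, $\mathbb P_\mu\big(N_a\le L/(2\Delta_a^2)\big)\le2\delta^{1/4}$.*

*Proof.* Let $i$ be the best arm and $k=\lfloor L/(2\Delta_a^2)\rfloor$. Form $\lambda$ by raising $\mu_a$ by $\Delta_a$ if $a\ne i$, and lowering it by $\Delta_a$ if $a=i$. The event $E=\{\tau<\infty,N_a\le k,\hat a=i\}$ involves only the first $k$ rewards of arm $a$. Their likelihood ratio has second moment $e^{k\Delta_a^2}\le\delta^{-1/2}$ under $\lambda$. By Cauchy–Schwarz and (2), $\mathbb P_\mu(E)\le\delta^{1/4}$. Adding the error probability finishes the proof. ∎

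In particular, all arms are played with probability tending to one. This proves the first claim of (a).

### B.2 Proof of part (b)

Let $X\subset\mathbb R$ be finite, and let $\mu\in\Theta$ have a coordinate outside $X$. Let $U_X$ count the plays before the first play of an arm whose mean is outside $X$, with $U_X=\tau$ if there is none.

The law of $U_X$ depends only on which arms have means in $X$ and on those means. There are finitely many such patterns. Applying rate-optimality to one instance per pattern gives a finite $C(X)$ such that
$$\limsup\mathbb E_\mu[U_X]/L\le C(X)\quad\text{for all such }\mu .$$

Fix $\eta>0$. Suppose that $x\in\Theta$ and finite sets $X_a\ni x_a$ satisfy
$$\Delta_a(x)^2\,C(X_a)\le\eta\quad\text{for all }a,\tag{4}$$
and that $o_a\ge1$ coordinates of $x$ lie outside $X_a$. Present the arms of $x$ under a uniformly random labelling. By Markov's inequality and Lemma 2, with probability at least $1-2K\eta-o(1)$,
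$$U_{X_a}<L/(2\Delta_a^2)<N_a\quad\text{for all }a.$$
On this event, each arm $a$ is played at some time after an arm with mean outside $X_a$.

Order the arms by their first play, completing the order by label if the algorithm stops early. This order is uniform. Indeed, given the history and the identities of the arms already played, the remaining identities are uniformly distributed. So arm $a$ precedes all $o_a$ outside arms with probability $1/(o_a+1)$. If it does, then on the event above it is visited at least twice.

Since $S$ is the number of visits minus one, some permutation $\mu$ of $x$ has
$$\limsup\mathbb E_\mu[S]\ge K-1+\sum_a\frac1{o_a+1}-4K^2\eta.\tag{5}$$

To construct $x$, we use the following observation. Any real function on an interval is bounded on some uncountable subset, and that subset contains arbitrarily close pairs.

*Ties allowed.* Apply the observation to $z\mapsto C(\{z\})$. It gives $z<z'$ such that (4) holds for $x=(z,\dots,z,z')$ and $X_a=\{x_a\}$. The sum in (5) is $(K-1)/2+1/K$.

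*Distinct means.* Start with $I_0=(0,1)$. For $a=1,\dots,K-2$, choose $x_a\in I_{a-1}$ and set $X_a=\{x_1,\dots,x_a\}$. Then choose $I_a=(x_a,x_a+h_a)\subset I_{a-1}$ with $h_a>0$ and $h_a^2C(X_a)\le\eta$.

Now apply the observation to $z\mapsto C(X_{K-2}\cup\{z\})$ on $I_{K-2}$, where $X_0=\emptyset$. It gives $x_{K-1}<x_K$ such that (4) holds with $X_a=X_{K-2}\cup\{x_a\}$ for $a\in\{K-1,K\}$. Here $o_a=K-a$ for $a<K$, and $o_K=1$. The sum in (5) is $H_K-\frac12$.

Letting $\eta\to0$ proves both claims. ∎

### B.3 Proof of part (c)

Let $U_b$ count the plays before the first play of $b$, with $U_b=\tau$ if there is none. Its law does not depend on $\mu_b$. Hence $\limsup\mathbb E_\mu[U_b]/L\le\rho T^*(\mu')$ for every $\mu'\in\Theta$ that differs from $\mu$ only at $b$. By (1), $T^*(\mu')\to0$ as $\mu'_b\to\infty$. Therefore $\mathbb E_\mu[U_b]=o(L)$.

Let $t_1$ be the first time at which all arms have been played. Together with Lemma 2, this gives
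$$t_1/L\to0\quad\text{in }\mathbb P_\mu\text{-probability}.\tag{6}$$
By Lemma 2 again, with probability tending to one, every arm is played after $t_1$. The intervals $[1,t_1]$ and $[t_1,\tau]$ then each contain all arms, so $S\ge2K-2$. ∎

### B.4 A bounded excess determines the allocation

Put $e_\delta(\mu)=\mathbb E_\mu[\tau]-T^*(\mu)\ell$.

**Lemma 3.** *Let $Q\subset\Theta_i$ be a compact box. For small $\delta$, there are functions $\Gamma_\delta\ge1$ on $Q$ with $\int_Q\Gamma_\delta\le C$ such that every $\mu\in Q$ with $\mathbb E_\mu[\tau]\le2T^*L$ satisfies*
$$e_\delta\ge-C\Gamma_\delta,\qquad\mathbb E_\mu\|N-Ln(\mu)\|_1\le C\sqrt L\,\big((e_\delta)_++\Gamma_\delta\big).$$
*The constants depend only on $Q$.*

*Proof.* **Step 1: an averaged change of measure.** Let $k=\lfloor c_0L\rfloor$, where $c_0=\min_{\mu\in Q,a}1/(2\Delta_a^2)$. Let
$$E=\{\tau<\infty,\ \hat a=i,\ N_a\ge k\text{ for all }a\}.$$
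By Lemma 2, $\mathbb P_\mu(E^c)\le C\delta^{1/4}$ on $Q$.

Fix $j\ne i$. Let $\hat\Delta_j$ be the difference between the averages of the first $k$ rewards of arms $i$ and $j$. Put
$$F=\mathbb 1_E\cdot\big(\ell-L(\hat\Delta_j-\Delta_j)^2\big).$$
This variable is determined by the history at stopping, and $\mathbb E_\mu F\ge\ell\,\mathbb P_\mu(E)-2L/k\ge\ell-C$.

Let $x_\pm=m_j\pm L^{-1/2}$ and $\lambda_\pm=\lambda^{j,x_\pm}$. Define
$$\Gamma^j(\mu)=\sum_\pm\mathbb E_{\lambda_\pm}[\mathbb 1_Ee^F].$$
The instances $\lambda_\pm$ depend on $\mu$ only through $\psi=\Psi_j(\mu)$. Change variables to $(\Delta_j,\psi)$ using Lemma 1(ii), and integrate first over $\Delta_j\in\mathbb R$. Since $e^\ell=\sqrt L/\delta$, (2) gives
$$\int_Q\Gamma^j\le C\sum_\pm\int_{\Psi_j(Q)}e^\ell\sqrt{\pi/L}\ \mathbb P_{\lambda_\pm}(E)\,d\psi\le C.$$
Set $\Gamma_\delta=1+\sum_j\Gamma^j$.

**Step 2: the ratios of the counts.** We have $F-\min_\pm\Lambda_j(x_\pm)\le\sum_\pm e^{F-\Lambda_j(x_\pm)}$. By a change of measure, the right side has $\mathbb P_\mu$-expectation at most $2+\Gamma^j$. Expanding the quadratic $\Lambda_j$ gives
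$$\min_\pm\Lambda_j(x_\pm)=\Lambda_j(m_j)-\frac{|D_j|}{\sqrt L}+\frac{N_i+N_j}{2L},$$
where
$$D_j=(m_j-\mu_j)(r_jN_i-N_j)+W_i+W_j.$$
Since $\mathbb E_\mu[\tau]\le CL$, it follows that
$$\mathbb E_\mu\Lambda_j(m_j)\ge\ell-C\Gamma_\delta+\mathbb E_\mu|D_j|/\sqrt L.$$
Summing with weights $\gamma_j$ and using (3) and Wald's identity,
$$e_\delta\ge-C\Gamma_\delta+c\sum_j\mathbb E_\mu|D_j|/\sqrt L.$$
This proves the first claim. As $\mathbb E_\mu|W_a|\le C\sqrt L$, it also gives
$$\mathbb E_\mu|N_j-r_jN_i|\le C\sqrt L\,\big((e_\delta)_++\Gamma_\delta\big).\tag{7}$$

**Step 3: the total count.** By (2),
$$\mathbb E_\mu[\mathbb 1_E(L-\Lambda_j(m_j))_+]\le\mathbb E_\mu[\mathbb 1_Ee^{L-\Lambda_j(m_j)}]\le1.$$
By (3), $T^*L-\tau=\sum_j\gamma_j(L-\Lambda_j(m_j))+\sum_a\zeta_aW_a$. Hence
$$\mathbb E_\mu(T^*L-\tau)_+\le T^*+C\sqrt L+T^*L\,\mathbb P_\mu(E^c)\le C\sqrt L.$$
Using $|z|=z+2(-z)_+$, we obtain
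$$\mathbb E_\mu|\tau-T^*L|\le(e_\delta)_++C\sqrt L.\tag{8}$$
The linear map $N\mapsto(\sum_aN_a,(N_j-r_jN_i)_{j\ne i})$ sends $Ln(\mu)$ to $(T^*L,0)$, and its inverse is bounded uniformly on $Q$. So (7) and (8) give the second claim. ∎

By Fatou's lemma along $\delta=1/2,1/3,\dots$, we have $\liminf\Gamma_\delta<\infty$ almost everywhere on $Q$. If $\mathbb E_\mu[\tau]>2T^*L$, then $e_\delta\ge0$ directly. Countably many boxes cover $\Theta$, so the second claim of (a) follows.

### B.5 Proof of part (d)

Restrict $\delta$ to the same sequence, and suppose that (d) fails. Then there are a box $Q\subset\Theta_i$, a measurable set $A\subset Q$ of positive volume, and constants $C_0,\eta>0$ such that
$$e_\delta(\mu)\le C_0,\qquad\mathbb E_\mu[S]\le3K-3-\eta\tag{9}$$
for all $\mu\in A$ and all $\delta$ below a common threshold. Let $\bar{\mathbb P}$ be the law of the run when $\mu$ is uniform on $A$. Lemma 3 gives
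$$\bar{\mathbb E}\|N-Ln(\mu)\|_1\le C_1\sqrt L.\tag{10}$$

Fix $D>0$, an integer $M\ge1$, a number $\varepsilon\in(0,c_0)$, and arms $a\ne b$. Let $Y_{ab}$ count the plays of $a$ before the $\lceil\varepsilon L\rceil$-th play of $b$, or until stopping if that play never occurs. We show that $Y_{ab}$ rarely equals the final count $N_a$.

The variable $Y_{ab}$ depends on at most $\varepsilon L$ rewards of $b$. By Pinsker's inequality, its laws under $\mu$ and $\mu+te_b$ are within $|t|\sqrt{\varepsilon L}/2$ in total variation. Define
$$q(\mu)=\mathbb 1[\mu\in Q]\ \mathbb P_\mu\big(|Y_{ab}-Ln_a(\mu)|\le D\sqrt L\big).$$
By Lemma 1(i), $\partial n_a/\partial\mu_b$ has constant sign on $Q$ and modulus at least some $c_1>0$. Take $t=3D/(c_1\sqrt L)$.

For any $\mu\in\mathbb R^K$, consider those points $\mu+zte_b$, $z=0,\dots,M-1$, that lie in $Q$. Their windows $[Ln_a-D\sqrt L,\ Ln_a+D\sqrt L]$ are disjoint. Comparing all their laws with one of them yields
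$$\sum_{z=0}^{M-1}q(\mu+zte_b)\le1+CM^2D\sqrt\varepsilon.$$
The left side vanishes unless $\mu$ is within $Mt=o(1)$ of $Q$. Integrating over $\mu$ gives
$$\int_Qq\le(|Q|+o(1))\big(1/M+CMD\sqrt\varepsilon\big).$$
With (10) and Markov's inequality,
$$\limsup\bar{\mathbb P}(N_a=Y_{ab})\le\frac{C_1}D+\frac{|Q|}{|A|}\Big(\frac1M+CMD\sqrt\varepsilon\Big).\tag{11}$$
Choosing $D$ and $M$ large and then $\varepsilon$ small makes this arbitrarily small for all pairs $(a,b)$.

Let $t_2$ be the first time at which every arm has at least $\lceil\varepsilon L\rceil$ plays. By Lemma 2, (6) and dominated convergence, with $\bar{\mathbb P}$-probability tending to one, $t_2$ exists and $t_1<\varepsilon L$. In that case both $[1,t_1]$ and $[t_1,t_2]$ contain all arms.

The play at time $t_2$ is the $\lceil\varepsilon L\rceil$-th play of some arm $b$. So $[t_2,\tau]$ also contains all arms, unless $N_a=Y_{ab}$ for some pair. Each of the three intervals then contributes $K-1$ switches. By (11), $\bar{\mathbb P}(S\ge3K-3)\to1$, which contradicts (9). ∎

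## C Proof of Theorem 2

### C.1 Batching and the fallback

**Lemma 4.** *An algorithm with total time $\tau$ and $S$ switches, in discrete or Brownian time, can be simulated with at most $\tau/B+K$ single-arm batches and at most $S$ switches.*

*Proof.* Keep a buffer of unread observations for each arm. When the algorithm needs data from an empty buffer, play a batch of that arm.

In Brownian time, use the batch sum as the increment over an interval of length $B$, and fill in the interval with an independent Brownian bridge. The result is a Brownian motion with drift $\mu_a$, and the construction does not use $\mu_a$.

The number of batches is $\sum_a\lceil N_a/B\rceil$. Each simulated visit causes at most one real visit. ∎

Single-arm batches obey every limit $s$. It therefore suffices to bound $\mathbb E[\tau]$ and $\mathbb E[S]$ without batching.

**The fallback.** Let $d(x,y)$ be the KL divergence between the reward laws with means $x$ and $y$. In any one-parameter exponential family, the average $\bar\mu_a$ of $k$ rewards satisfies Chernoff's bound
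$$\mathbb P_\mu\big(k\,d(\bar\mu_a,\mu_a)\ge y\big)\le2e^{-y}.\tag{12}$$
The fallback discards earlier data and plays the arms cyclically. After cycle $k$ it forms the intervals $\{x:k\,d(\bar\mu_a,x)<\log(8Kk^2/\delta)\}$. It returns an arm once that arm's interval lies above all the others.

By (12) and a union bound, it errs with probability at most $\delta/2$. For $k\ge CL$, it stops whenever all averages are within a fixed small distance of their means. That condition fails with probability at most $Ce^{-ck}$. Its expected numbers of plays and switches are thus $O(L)$.

Consequently, aborting with probability $o(1/L)$ adds only $o(1)$ to $\mathbb E[\tau]$ and $\mathbb E[S]$. For $\delta$ above a threshold that does not depend on $\mu$, all our strategies run the fallback alone.

### C.2 The stopping rule

For $\hat\mu\in\Theta_i$ and $j\ne i$, put
$$\hat m_j=\frac{N_i\hat\mu_i+N_j\hat\mu_j}{N_i+N_j},\qquad Z_j=\frac{N_iN_j}{N_i+N_j}\cdot\frac{(\hat\mu_i-\hat\mu_j)^2}2.$$
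The condition that $i$ beats $j$ is an intersection of closed conditions on $(N,\hat\mu)$. So every visit in Algorithm 1 ends at a stopping time.

**Lemma 5.** *(i) With probability at least $1-\delta/2$, no arm ever beats the best arm.*

*(ii) If $\hat\mu\in\Theta_i$ and $i$ beats $j$, then $Z_j\ge L$.*

*(iii) Suppose that $\hat\mu$ lies in a fixed compact subset of $\Theta_i$ and that $0<N_a\le C_0L$ for all $a$. Then, for small $\delta$, $i$ beats $j$ whenever*
$$Z_j\ge\ell+C+\sum_a\frac L{2N_a}+\sqrt L\,|m_j(\hat\mu)-\hat m_j|.\tag{13}$$

*Proof.* By Lemma 1(ii) and a change of variables, $\int_{\Theta_i}\pi_\lambda\le1$.

(i) Let $j$ be the best arm of $\mu$. Under $\mathbb P_\mu$, the process $M_{ij}(\mu)$ is a mixture of likelihood ratios. It is therefore a nonnegative martingale that starts at a value of at most one. By Ville's inequality, it reaches $2K/\delta$ with probability at most $\delta/(2K)$. Sum over $i$.

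(ii) Let $\nu$ be $\hat\mu$ with coordinates $i$ and $j$ replaced by $\hat m_j$. Write $\|x\|_N^2=\sum_aN_ax_a^2$. Then $\frac12\|\hat\mu-\nu\|_N^2=Z_j$, so $2K/\delta\le M_{ij}(\nu)\le e^{Z_j}$.

(iii) Restrict the integral to the cube $\|\theta-\hat\mu\|_\infty\le L^{-1/2}$, which has volume $(2/\sqrt L)^K$. On this cube, $\|\hat\mu-\theta\|_N^2\le C$ and $J_je^{-(\theta_i-\theta_j)}\ge c$, and $\Psi_j$ is Lipschitz. Therefore
$$\log M_{ij}(\lambda)\ge\tfrac12\|\hat\mu-\lambda\|_N^2-\tfrac12\log L-C-\sqrt L\,\|\Psi_j(\hat\mu)-\lambda_{-i}\|_1.$$
The point $\nu$ is the $\|\cdot\|_N$-projection of $\hat\mu$ onto the half-space $\{\lambda_j\ge\lambda_i\}$. For $\lambda$ in this half-space,
$$\tfrac12\|\hat\mu-\lambda\|_N^2\ge Z_j+\tfrac12\|\nu-\lambda\|_N^2.$$
Moreover,
$$\|\Psi_j(\hat\mu)-\lambda_{-i}\|_1\le|m_j(\hat\mu)-\hat m_j|+\|\nu-\lambda\|_1.$$
Apply $\frac12N_ax^2-\sqrt L|x|\ge-L/(2N_a)$ to each coordinate of $\nu-\lambda$. Then (13), with $C$ large enough, gives $\log M_{ij}(\lambda)\ge L+\log(2K)$. ∎

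### C.3 Proof of parts (c) and (d)

Unless it aborts, Algorithm 1 returns an arm that has beaten every other arm. Lemma 5(i) and the fallback guarantee show that it is a valid strategy. Before any abort, it makes at most $2K-2$ switches with two sweeps and at most $3K-3$ with three.

Fix $\mu\in\Theta_i$. Let $W_a(v)$ be the centred Brownian motion of arm $a$, and put
$$R=1+L^{-1/2}\max_a\sup_{v\le2n_aL}|W_a(v)|,\qquad G=\{R\le L^{1/8}\}.$$
The reflection principle gives $\mathbb E R^2\le C$ and $\mathbb P(G^c)\le Ce^{-cL^{1/4}}$.

Let $h=f$ for two sweeps and $h=1$ for three, and set $\varepsilon=hR/\sqrt L$. Steps 1–3 take place on $G$ for small $\delta$. There, $L^{-1/2}\le\varepsilon\le L^{-3/8}\log L$, and all constants are deterministic.

**Step 1: the start of the last sweep.** After the first sweep, $\|\hat\mu-\mu\|_\infty\le fR/\sqrt L=o(1)$. If there is a middle sweep, it therefore ends with $N_a=(\frac12+o(1))n_aL$. In both variants, the last sweep starts with
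$$cL/h\le N_a\le\tfrac23n_aL\quad\text{for all }a.$$
From then on, $\|\hat\mu-\mu\|_\infty\le C\varepsilon$ as long as every $N_a\le2n_aL$. In particular, the chosen leader is $i$. By smoothness of $n$, line 3 ends with $N_p=L(n_p+O(\varepsilon))$.

**Step 2: the end of each later visit.** Consider a visit in line 4 or 5 that tests the pair $(i,j)$. Let $a$ be the arm being played and $b$ the other arm of the pair. Suppose that $N_b=L(n_b+O(\varepsilon))$.

While $z=N_a/L\le2n_a$, we have
$$Z_j/L=\varphi(z)+O(\varepsilon),\qquad\varphi(z)=\frac{\Delta_j^2}2\cdot\frac{zn_b}{z+n_b}.$$
Here $\varphi(n_a)=1$, and $\varphi'\ge c$ on $[0,2n_a]$. By Lemma 5(ii), the visit cannot end before $z=n_a-C\varepsilon$. In particular, it has positive length.

The right side of (13) is at most $L+C\sqrt L\le L(1+C\varepsilon)$. By Lemma 5(iii), the visit ends no later than $z=n_a+C\varepsilon$. Thus it ends with $N_a=L(n_a+O(\varepsilon))$.

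Apply this first to line 4, if it is executed, with $b=p$. Then apply it to each visit in line 5, with $b=i$. All counts stay below $2n_aL$, and the algorithm does not abort.

**Step 3: the evidence collected.** At the end of the visit that tests $(i,j)$, both $\hat m_j$ and $m_j(\hat\mu)$ equal $m_j+O(\varepsilon)$. Inequality (13) fails at all earlier times of the visit. By continuity, at its end,
$$Z_j\le\ell+Ch+C\sqrt L\,\varepsilon\le\ell+ChR.$$
Neither $i$ nor $j$ is played afterwards. Hence, when the algorithm stops,
$$\Lambda_j(m_j)\le\frac12\sum_{a\in\{i,j\}}N_a(\hat\mu_a-m_j)^2=Z_j+\frac{N_i+N_j}2(\hat m_j-m_j)^2\le\ell+Ch^2R^2.$$

**Step 4: expectations.** Let $\sigma\le L^2$ be the time at which Algorithm 1 returns or aborts. At that time, $\mathbb E[\Lambda_j(m_j)^2]\le CL^4$. By Cauchy–Schwarz, $G^c$ contributes $o(1)$ to $\mathbb E\Lambda_j(m_j)$. Identity (3) and Wald's identity now give
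$$\mathbb E[\sigma]=\sum_{j\ne i}\gamma_j\,\mathbb E\Lambda_j(m_j)\le T^*\ell+Ch^2.$$
The fallback runs only on $G^c$, so it adds $o(1)$ plays and switches. With three sweeps, $h=1$, which proves (d). With two sweeps, $Ch^2\le Cg^{2/3}=o(g)$, which proves (c). ∎

### C.4 Proof of parts (a) and (b)

We may assume $\delta\le1/(4K)$.

**Part (a).** Play each arm $k=\lfloor gL/(2K)\rfloor$ times in one sweep. Return the empirical leader if its lead exceeds $4\sqrt{L/k}$, and abort otherwise.

With probability at least $1-2K\delta^2\ge1-\delta/2$, every estimation error is below $2\sqrt{L/k}$. On this event a returned arm is correct. Since $L/k\to0$, for small $\delta$ the algorithm also does not abort on this event. This proves (a).

**Part (b): the algorithm.**

1. Visit the arms in uniformly random order. On reaching arm $a$, take $\lceil\sqrt L\rceil$ pilot rewards, with average $\tilde\mu_a$. Unless $a$ is first, compute $\xi_a=|\tilde\mu_a-\max_{b\text{ earlier}}\tilde\mu_b|$. If $\xi_a\ge L^{-1/8}$, stay for $\lceil256L/\xi_a^2\rceil$ more plays.
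2. Let $\tilde\Delta_a$ be the gaps of $\tilde\mu$, and abort if one is below $L^{-1/8}$. Put $k_a=\lceil64L/\tilde\Delta_a^2\rceil$. Revisit each arm that has fewer than $k_a$ post-pilot rewards, and bring it to that number.
3. Let $\bar\mu_a$ average the first $k_a$ post-pilot rewards. Return the leader of $\tilde\mu$ if $|\bar\mu_a-\tilde\mu_a|\le\tilde\Delta_a/4$ for all $a$. Otherwise abort.

*Correctness.* Condition on the pilot rewards. With probability at least $1-2K\delta^2$, we have $|\bar\mu_a-\mu_a|<\tilde\Delta_a/4$ for all $a$. If the algorithm then returns, $|\tilde\mu_a-\mu_a|<\tilde\Delta_a/2$ for all $a$, so the leader of $\tilde\mu$ is the best arm.

*Plays.* Before any abort, there are at most $CL^{5/4}$ plays and $2K-1$ switches. The event $G'=\{\|\tilde\mu-\mu\|_\infty\le L^{-1/8}/8\}$ fails with probability at most $Ce^{-cL^{1/4}}$.

On $G'$, for small $\delta$, each $\xi_a$ is either below $L^{-1/8}$ or at least half the smallest nonzero difference between two means. Also $\tilde\Delta_a=\Delta_a+o(1)$. Hence there are $O(L)$ plays. An abort on $G'$ requires $|\bar\mu_a-\mu_a|>\tilde\Delta_a/8$ for some $a$, which has probability at most $2Ke^{-L/2}$. So $\mathbb E[\tau]=O(L)$.

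*Switches.* Work on $G'$ with $\delta$ small. Suppose that $a$ is a suboptimal arm preceded by a strictly better arm, or the best arm preceded by a second-best arm. Then $L^{-1/8}\le\xi_a\le2\tilde\Delta_a$, so $a$ is not revisited.

Let $i$ be the best arm, $k$ the number of second-best arms, and $b_a$ the number of arms strictly better than $a$. Up to $o(1)$, the expected number of revisits is at most
$$V=\sum_{a\ne i}\frac1{b_a+1}+\frac1{k+1}.$$
For distinct means, $V=H_K-\frac12$. In general, $V\le\frac k2+\frac{K-1-k}{k+2}+\frac1{k+1}$, and therefore
$$\frac{K-1}2+\frac1K-V\ge(K-1-k)\Big(\frac12-\frac1{k+2}-\frac1{K(k+1)}\Big)\ge0.$$
For the last inequality, either $k=K-1$, or $K\ge3$ and the bracket is at least $\frac12-\frac13-\frac16=0$. Adding the $K-1$ switches of the first sweep proves (b). ∎

## D Proof of Theorem 3

For $\mu\in\Theta_i$, define
$$I_j(n,\mu)=\inf_{\lambda_j\ge\lambda_i}\big[n_id(\mu_i,\lambda_i)+n_jd(\mu_j,\lambda_j)\big].$$
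The infimum is attained when $\lambda_i=\lambda_j$ is the $n$-weighted mean of $\mu_i$ and $\mu_j$. So $I_j$ is locally Lipschitz. It is also nondecreasing and homogeneous of degree one in $n$.

Let $w^*(\mu)$ be the optimal proportions of [2]. By [2, Lemmas 3–4 and Proposition 6], the allocation $n(\mu)=T^*(\mu)w^*(\mu)$ is positive and continuous on $\Theta$, and $I_j(n(\mu),\mu)=1$ for all $j\ne i$.

**The algorithm.** We use a two-stage design in the manner of [6, 4]. The first sweep takes $\lceil\sqrt L\rceil$ rewards from each arm, with averages $\tilde\mu$. Abort if $\tilde\mu\notin\Theta$ or $T^*(\tilde\mu)>L$. Otherwise let $i$ be the leader of $\tilde\mu$.

The second sweep runs in reverse order and takes
$$k_a=\lceil(1+L^{-1/16})L\,n_a(\tilde\mu)\rceil$$
fresh rewards from arm $a$, with average $\bar\mu_a$. Return $i$ if $\bar\mu\in\Theta_i$ and $\min_jI_j(k,\bar\mu)\ge y$, where $y=L+\sqrt L$. Otherwise abort. The two sweeps make at most $2K-2$ switches.

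**Correctness.** Let $j$ be the true best arm. Returning $i\ne j$ requires
$$k_id(\bar\mu_i,\mu_i)+k_jd(\bar\mu_j,\mu_j)\ge y.$$
Given the pilot, the two terms are independent. By (12), each is stochastically dominated by $\log2$ plus a standard exponential variable. The probability of this event is thus at most $4(1+y)e^{-y}$. This is at most $\delta/2$ once $L$ exceeds an absolute constant.

**Plays.** With probability $1-O(e^{-cL^{1/4}})$, both $\tilde\mu$ and $\bar\mu$ are within $L^{-1/8}$ of $\mu$. On this event, for small $\delta$,
$$I_j(k,\bar\mu)\ge(1+L^{-1/16})L\,(1-CL^{-1/8})\ge y.$$
The algorithm then returns after $(1+o(1))T^*L$ plays. In every case it uses $O(L^2)$ plays before aborting. So the two sweeps use $(1+o(1))T^*L$ plays in expectation.

**Batches.** Each sweep is fully planned when it starts. Split its arms into $\lceil K/(s+1)\rceil$ consecutive groups of at most $s+1$ arms. Extend the last visit of each group until the group's length is a multiple of $B$, and ignore the extra rewards.

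Every batch now has at most $s$ switches, and no switch has been added. Each group adds less than one batch of padding. The fallback, batched by the buffer argument of Lemma 4, adds $o(1)$ batches and switches in expectation. This proves the upper bound.

**Lower bound.** The first term follows from $B\,\mathbb E_\mu[\beta]\ge T^*\mathrm{kl}(\delta,1-\delta)$ [2, Theorem 1]. For the second, note that (2) holds in any exponential family by the same proof.

Let $i$ be the best arm. The probability of stopping with $N_a=0$ and $\hat a=i$ does not depend on $\mu_a$. Moving $\mu_a$ so that $i$ is no longer uniquely best shows that this probability is at most $\delta$. Hence all arms are played with probability at least $1-(K+1)\delta$. A batch contains at most $s+1$ arms, so on this event $\beta\ge\lceil K/(s+1)\rceil$. ∎
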